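# Conditional Consistency Out of Step

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what conditionally consistent players learn when each classifies periods by another player's previous action. If behavior changes gradually, that action serves as an independent draw from the other player's *current* mixed strategy. This forces play toward Nash equilibrium on an open set of games containing those of Shapley and Jordan, and so explains a simulation of Fudenberg and Levine. In their example, however, behavior within categories almost surely does not converge to the equilibrium. A staggered version of the rule improves on correlated equilibrium in general finite games: its possible limits are exactly the exchangeable equilibria of the symmetrized game. This set refines, sometimes strictly, even the anonymous linear correlated equilibria, and for a fixed number of players it is approached at a polynomial rate.

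## 1. Introduction

Fudenberg and Levine [1999], FL below, study players who sort periods into categories and run a separate smooth fictitious play in each. When everyone sorts alike, the cycles of fictitious play reappear inside each category. But FL report that simulations of Shapley's game approach Nash equilibrium when each player's category is his opponent's previous action. In this paper we ask what that category tells a player, and which equilibrium concept results from using it.

With two players, play under this rule splits into two zigzags, $a^1_1,a^2_2,a^1_3,\dots$ and $a^2_1,a^1_2,a^2_3,\dots$. If responses to categories are held fixed, the zigzags never interact. In the steady state, the opponent's last action is therefore independent of her next one and has the same distribution. As learning slowly moves that distribution, the category supplies a fresh sample from it.

One sample can be enough. In Shapley's [1964] game each player wins if his action is one step ahead of his opponent's, modulo 3. Let $\sigma$ denote this shift, and let $x,y$ be the mixed strategies. Player 1 earns $\langle x,\sigma y\rangle$, while best replying to an independent draw from $y$ would earn $|y|^2$. The two players' gains from such a switch add up to
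$$\tfrac12|x-\sigma y|^2+\tfrac12|y-\sigma x|^2 .$$
This vanishes only at the Nash equilibrium, and conditional consistency makes its time average small.

Our main result extends the idea to all finite games. We arrange the actions of $n$ players over $n$ periods into $n$ diagonals, and let each action be conditioned on the preceding profile of its own diagonal. Everyone then uses the same signals, but no two players use a signal at the same time. We determine exactly which long-run frequencies gradual, conditionally consistent play can generate. The rule has bounded recall and does not depend on payoffs. Players need only their own payoffs and the realized actions, and they compute no fixed points.

Three lines of research are related. The first concerns refinements of correlated equilibrium, the concept reached by the procedures of FL, Foster and Vohra [1997], and Hart and Mas-Colell [2000]. Exchangeable equilibrium was introduced for symmetric games by Stein, Parrilo and Ozdaglar; see Stein [2011]. For general games, Zhang et al. [2025] give a tractable refinement, anonymous linear correlated equilibrium, related to work of Ahunbay [2025]. Their algorithms for it compute fixed points of maps of the entire strategy profile. We reach a smaller set by ordinary learning within categories.

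The second concerns convergence to Nash equilibrium. Foster and Young [2003] and Kakade and Foster [2008] treat all games, through search or nonlinear fixed points, without polynomial rates. Leslie and Collins [2003], Shamma and Arslan [2005], and Toonsi and Shamma [2025] stabilize equilibria by changing the updating rule. Closest to our argument is Paes Leme, Piliouras and Schneider [2024], who show that identical, identically initialized no-swap-regret learners approach equilibrium in almost all symmetric zero-sum games. There, symmetry gives a player access to his opponent's mixed strategy. Here the classification rule does so, and no symmetry is needed.

The third supplies our tools. That reactive strategies have product steady states is familiar from Nowak and Sigmund [1990]. Letting slowly changing play find an invariant distribution is the idea behind Hart and Mas-Colell's regret matching. We use the averaging method of Benveniste, Métivier and Priouret [1990], and an instability argument in the manner of Pemantle [1990].

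## 2. The Model

There are $n\ge2$ players, indexed modulo $n$, with finite action sets $A_i$ and payoffs $u_i$ on $A=\prod_iA_i$. A mixed profile is $x=(x^1,\dots,x^n)$, and $\otimes x$ is the corresponding product distribution. The profile played at date $t$ is $a_t$, the history is $h_t$, and $p_T\in\Delta(A)$ is the empirical distribution of $a_1,\dots,a_T$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\ell^1$ norm of a row vector or the largest such norm among the rows of a matrix.

A classification rule assigns player $i$ a category $\psi^i_t$ in a finite set $\Psi_i$, as a function of $h_{t-1}$. A *table* is a stochastic matrix from $\Psi_i$ to $A_i$. At date $t$ the player holds a table $K^i_t$ determined by $h_{t-1}$, and independently draws his action from $K^i_t(\cdot|\psi^i_t)$. His cost, in FL's sense, is
$$C^i_T=\max_{\phi:\Psi_i\to A_i}\sum_{t\le T}\big[u_i(\phi(\psi^i_t),a^{-i}_t)-u_i(a_t)\big].$$

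**Definition 1:** A strategy profile is *$\varepsilon$-consistent* if almost surely $\limsup_T C^i_T/T\le\varepsilon$ for every $i$.

**Definition 2:** A strategy profile is *gradual* if there are constants $\delta>0$, $\alpha\ge0$, $\beta\in(2n\alpha,1)$, and numbers $\gamma_t$ determined by $h_{t-1}$, such that

(i) every entry of $K^i_t$ is at least $\delta t^{-\alpha}/|A_i|$;

(ii) $\|K^i_{s+1}-K^i_s\|\le\gamma_t$ for all $s\ge t$ and all continuations of $h_{t-1}$;

(iii) $\gamma_t=O(t^{-\beta})$ almost surely.

We have two examples in mind. The first is FL's procedure with logit smoothing, which we call *conditional logit play*:
$$K^i_t(a|\psi)\ \propto\ \exp\big(\kappa\,u_i(a,\hat p^{\,i}_{t-1}(\psi))\big).$$
Here $\hat p^{\,i}_{t-1}(\psi)$ is the frequency distribution of opponents' profiles in category $\psi$, including a fixed prior sample.

The second lets the smoothing vanish. Let $U^i_t(\psi,a)$ be the total that action $a$ would have earned in category $\psi$ through date $t$. Put $\alpha=1/(2n+2)$ and $\beta=1-\alpha$. Under *conditional exponential weights*, row $\psi$ puts weight $t^{-\alpha}$ on the uniform distribution and the remainder on the distribution proportional to $\exp(t^{-\beta}U^i_{t-1}(\psi,\cdot))$.

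Under the rules studied below both procedures are gradual. The first is $(\log|A|)/\kappa$-consistent and the second is $0$-consistent (Lemma 3).

## 3. Staggered Classification Rules

**Definition 3:** Divide time into rounds of $n$ periods. The action of player $i$ in period $j$ of a round belongs to *diagonal* $j-i$ modulo $n$. Each diagonal of a round contains one action of each player, and so is a profile in $A$. Under the *staggered rule*, the category for an action is the profile formed by the same diagonal in the preceding round.

Initial categories are arbitrary. For example, if two players play $(a,b)$ and then $(a',b')$, the diagonals are $(a,b')$ and $(a',b)$. In the next round player 1 conditions on them in that order, and player 2 in the opposite order. If they used the same order, each category would carry an ordinary smooth fictitious play, as FL observe.

With fixed tables, each diagonal is a Markov chain on $A$ with transitions
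$$L(c,c')=\prod_iK^i(c'_i|c).$$
Let $\pi_t$ be its invariant distribution for the tables held at the start of the round containing $t$. Let $\nu_T$ be the empirical distribution of $\pi_1,\dots,\pi_T$.

For $\pi\in\Delta(A)$, write $\pi^i$ for its $i$th marginal and $\pi^{-i}$ for the *product* of the other marginals. For a probability measure $\nu$ on $\Delta(A)$, define
$$p(\nu)=\int\pi^1\otimes\dots\otimes\pi^n\,d\nu,$$
$$G_i(\nu)=\max_{\phi:A\to A_i}\int\sum_c\pi(c)\big[u_i(\phi(c),\pi^{-i})-u_i(c_i,\pi^{-i})\big]\,d\nu .$$

**Definition 4:** $E(\varepsilon)=\{p(\nu):G_i(\nu)\le\varepsilon\text{ for all }i\}$.

To interpret $E(0)$, let a mediator secretly draw $\pi$ from $\nu$, and give each player an independent draw from $\pi$ of a *whole profile*. Each player must be willing to play his own coordinate after reading all the coordinates.

Equivalently, symmetrize the game in von Neumann's way (see Gale, Kuhn and Tucker [1950]): $n$ agents each choose an action for every role, and roles are then assigned at random. The conditions $G_i(\nu)=0$ say that these conditionally i.i.d. recommendations are a correlated equilibrium of the symmetrized game. That is the definition of an exchangeable equilibrium. By compactness, $E(\varepsilon)$ shrinks to $E(0)$ as $\varepsilon\downarrow0$.

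The next two results are proved in section 6.

**Proposition 1:** Suppose the players use the staggered rule.

(a) For any gradual profile, almost surely $\|p_T-p(\nu_T)\|\to0$ and $C^i_T/T-G_i(\nu_T)\to0$. If the profile is also $\varepsilon$-consistent, then almost surely every limit point of $p_T$ lies in $E(\varepsilon)$.

(b) Every point of $E(0)$ is the almost sure limit of $p_T$ for some gradual $0$-consistent profile.

(c) If payoffs lie in $[0,1]$ and all players use conditional exponential weights, then for every $T$
$$\mathbb E\Big[\|p_T-p(\nu_T)\|+\sum_iG_i(\nu_T)\Big]\le B_n|A|^2\,T^{-1/(2n+2)},$$
where $B_n$ depends only on $n$.

The *last-action rule* is $\psi^i_t=a^{i+1}_{t-1}$. For $n=2$ it is the rule FL simulate. Under it, let $x_t$ be the unique mixed profile with
$$x^i_t=x^{i+1}_tK^i_t\quad\text{for all }i.\tag{1}$$
Under the staggered rule, let $x_t$ be the list of marginals of $\pi_t$.

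**Proposition 2:** Under either rule, if the profile is gradual and $\varepsilon$-consistent, then almost surely $\|p_T-T^{-1}\sum_{t\le T}\otimes x_t\|\to0$ and
$$\limsup_T\frac1T\sum_{t\le T}\big[u_i(x^{i+1}_t\Phi,x^{-i}_t)-u_i(x_t)\big]\le\varepsilon\tag{2}$$
for every $i$ and every stochastic matrix $\Phi$ from $A_{i+1}$ to $A_i$.

## 4. The Games of Shapley and Jordan

Call a completely mixed equilibrium $x^*$ *regular* if the map from mixed profiles to the players' payoff differences between actions has injective derivative at $x^*$.

**Definition 5:** A game has the *reply property* if it has a regular completely mixed equilibrium $x^*$, stochastic matrices $\Phi^i$ with $x^{*\,i+1}\Phi^i=x^{*i}$, and a constant $\lambda>0$, such that for all $x$
$$\Gamma(x)\equiv\sum_i\big[u_i(x^{i+1}\Phi^i,x^{-i})-u_i(x)\big]\ge\lambda|x-x^*|^2 .$$

**Proposition 3:** Suppose the game has the reply property and the hypotheses of Proposition 2 hold. Then almost surely
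$$\limsup_T\frac1T\sum_{t\le T}|x_t-x^*|^2\le\frac{n\varepsilon}{\lambda},\qquad\limsup_T\|p_T-\otimes x^*\|\le B\varepsilon,$$
where $B$ depends only on the game.

*Proof:* The first bound is the sum of (2) over players.

For the second, put $w^i_a(x)=u_i(a,x^{-i})-u_i(x^{*i},x^{-i})$, so that $w(x^*)=0$. Then
$$u_i(x)-u_i(x^{*i},x^{-i})=\sum_a(x^i-x^{*i})(a)\,w^i_a(x)=O(|x-x^*|^2).$$
Applying (2) to the constant reply $a$ and using the first bound, we find that the time average of $w^i_a(x_t)$ is asymptotically at most $O(\varepsilon)$. Since $\sum_ax^{*i}(a)w^i_a=0$ with positive weights, it is also at least $-O(\varepsilon)$.

Expanding $w$ to first order and using regularity shows that the time average of $x_t-x^*$ is asymptotically $O(\varepsilon)$. Expanding $\otimes x_t$ in the same way gives the result. ∎

So conditional logit play comes within $O(1/\kappa)$ of the equilibrium distribution, and conditional exponential weights converges to it. The first bound shows that this is not an average over large slow cycles in $x_t$.

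In FL's version of the Shapley game, actions are $0,1,2$ modulo 3. A player gets $1$ if he is one step ahead, $\theta$ in a tie, and $0$ otherwise.

In a *permutation ring*, all players have the same action set, and player $i$ gets $1$ if $a^i=\sigma_i(a^{i+1})$ and $0$ otherwise. The $\sigma_i$ are permutations whose composition $\sigma_1\cdots\sigma_n$ is a single cycle through all the actions. Jordan's [1993] three-player matching pennies is an example.

**Proposition 4:** The set of games with the reply property is open. It contains every permutation ring, and the Shapley game whenever $|\theta|<1$.

*Proof:* In both families $x^*$ is uniform. It is regular because each payoff matrix maps the vectors with zero sum invertibly to themselves.

In a ring take $\Phi^i=\sigma_i$. Then $\Gamma=\frac12\sum_i|x^i-\sigma_ix^{i+1}|^2$. This is a positive definite form in $x-x^*$, since a vector with zero sum that is fixed by a full cycle is zero.

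In the Shapley game take $\Phi^i$ to be the shift, and let $\xi,\eta$ be the players' deviations from uniform. Replying to a draw earns player 1 the amount $(1+\theta)/3+(1-\theta/2)|\eta|^2$, and similarly for player 2. Actual payoffs sum to $2(1+\theta)/3-(1-2\theta)\langle\xi,\eta\rangle$. Hence
$$\Gamma=\tfrac34(1-\theta)|\xi+\eta|^2+\tfrac14(1+\theta)|\xi-\eta|^2 .$$

For openness, regularity gives each nearby game a regular equilibrium $\tilde x$ near $x^*$. Fix a small $s>0$ and define $\tilde\Phi^i$ by
$$y\tilde\Phi^i=\tilde x^i+(1-s)(y-\tilde x^{i+1})\Phi^i .$$
This is stochastic when $\tilde x$ is close enough to $x^*$. The resulting $\tilde\Gamma$ is a polynomial in $x-\tilde x$. It has no constant or linear terms, because all players are indifferent at $\tilde x$, and its coefficients are close to those of $\Gamma$ in $x-x^*$. This gives the required bound, with $\lambda/2$, on a fixed small ball around $\tilde x$. Outside that ball the bound follows because $\tilde\Gamma$ is uniformly close to $\Gamma$. ∎

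Convergence to correlated equilibrium would not give Proposition 3. For $\theta\le0$, equal weight on the six off-diagonal profiles is a correlated equilibrium.

The range $|\theta|<1$ is sharp. For $\theta\ge1$ there are pure equilibria. For $\theta\le-1$, let $c_0,\dots,c_5$ be $(0,1),(2,1),(2,0),(1,0),(1,2),(0,2)$, and let $\nu$ be uniform on the six distributions $\pi_{(j)}(c_k)=[1+\cos(60(k-j)^\circ)]/6$. A player 1 who draws $c_0$ expects to face $(5,11,8)/24$, and a player 2 who draws it expects $(11,5,8)/24$. Both obey, and the other draws are symmetric. So $p(\nu)\in E(0)$, although it gives ties probability $5/24$ rather than $1/3$.

One might also read FL's simulation as saying that the players learn to randomize uniformly in each category. They do not.

**Proposition 5:** Consider conditional logit play with the last-action rule in the Shapley game, with $\theta\ne1/2$. There is $\delta_\theta>0$ such that, for every $\kappa\ge6/|\theta-1/2|$, almost surely
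$$\limsup_t\ \max_{i,\psi,a}\big|K^i_t(a|\psi)-\tfrac13\big|\ge\delta_\theta .$$

The proof is in section 6. The result covers the values $\theta=1/4$, $\kappa=40$ used in FL's figure. For $|\theta|<1$, raising $\kappa$ brings the frequencies arbitrarily close to equilibrium, but the tables keep leaving a neighborhood of fixed size.

## 5. Staggered Play and Correlated Equilibrium

Following Zhang et al. [2025], a measure $\mu$ on mixed profiles is an *anonymous linear correlated equilibrium* if
$$\int\big[u_i(F(x),x^{-i})-u_i(x)\big]\,d\mu\le0$$
for every $i$ and every affine map $F$ from mixed profiles to $\Delta(A_i)$. Let $AL$ be the set of resulting distributions $\int\otimes x\,d\mu$. Let $NE$ and $CE$ be the sets of Nash and correlated equilibrium distributions.

**Proposition 6:** In every game, $\operatorname{conv}NE\subseteq E(0)\subseteq AL\subseteq CE$. Each of the first two inclusions can be strict.

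*Proof:* For the first inclusion, concentrate $\nu$ on Nash product distributions. For the second, let $\mu$ be the law under $\nu$ of the marginals $x$ of $\pi$. An affine $F$ satisfies $F(x)=\sum_c\pi(c)F(c)$, so it is a randomization over the maps $\phi$ in $G_i$. For the third, let $F$ depend only on $x^i$.

To separate $E(0)$ from $AL$, take three players with actions $0,1$ and a common payoff. The payoff is $1$ at the four profiles with even sum, $2$ at $(0,0,1)$, and $0$ elsewhere. Let $p$ be uniform on the even profiles, and let $\mu=p$.

Identify a mixed action with the probability of action 1. Every affine map from $[0,1]^3$ to $[0,1]$ is a convex combination of the maps $0$, $1$, $x^j$ and $1-x^j$. Each of these changes player $i$'s action at an even number of the four profiles. A change gains $1$ at one profile and loses $1$ at each of the other three. No such deviation pays, so $p\in AL$.

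Now suppose $p=p(\nu)$. A product distribution supported on even profiles is a point mass, so $\nu$ is concentrated on point masses. Player 3 then gains by switching exactly when he draws $(0,0,0)$. Thus $p\notin E(0)$.

To separate $E(0)$ from $\operatorname{conv}NE$, take Aumann's [1974] game of chicken. Mutual yielding pays $6$, mutual daring pays $0$, and a lone darer gets $7$ while his opponent gets $2$. Yielding is optimal exactly when the opponent dares with probability at least $1/3$.

Let $\nu$ choose one player at random to dare with probability $2/3$, while the other yields. A draw in which someone dares reveals $\pi$, and both recommendations are then optimal. After a draw in which both yield, the opponent dares with probability $1/3$. So $p(\nu)\in E(0)$. Its total payoff is $10$, while no Nash equilibrium gives more than $28/3$. ∎

In the three-player example, then, staggered conditional logit play with large $\kappa$ eventually stays a fixed distance away from an anonymous linear correlated equilibrium. In chicken, Proposition 1(b) shows that gradualness and consistency alone do not imply Nash play.

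## 6. A Bound for Slowly Changing Tables

We first compare actual play with a Markov chain whose tables are frozen. For a positive stochastic matrix $M$ with invariant distribution $\mu$, let $\Pi$ be the matrix with every row equal to $\mu$, and set
$$Z=(I-M+\Pi)^{-1}=I+\sum_{l\ge1}(M^l-\Pi).$$

**Lemma 1:** Let $X_k$ be a finite-valued process and $M_k$ positive stochastic matrices, both adapted to $(\mathcal F_k)$. Suppose $\|Z_k\|\le\tau_k$, where $\tau_k$ is deterministic and nondecreasing. Suppose $\Delta_k$ bounds both $\|M_{k+1}-M_k\|$ and $\|\Pr(X_{k+1}=\cdot\,|\mathcal F_k)-M_k(X_k,\cdot)\|$. For a function $f$ with $|f|\le1$, put $\bar f_k(x)=\sum_yM_k(x,y)f(x,y)$ and $g_k=Z_k\bar f_k$. Then $|g_k|\le\tau_k$ and
$$f(X_k,X_{k+1})-\mu_k\bar f_k=D_{k+1}+g_k(X_k)-g_{k+1}(X_{k+1})+r_k,\tag{3}$$
where $D_{k+1}$ is a martingale difference, $|D_{k+1}|\le4\tau_k$, and $|r_k|\le5\tau_{k+1}^2\Delta_k$.

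*Proof of Lemma 1:* Since $Z_k$ preserves constants, $\tau_k\ge1$. Put
$$W=f(X_k,X_{k+1})+g_k(X_{k+1}),\qquad D_{k+1}=W-\mathbb E[W|\mathcal F_k].$$
The identity $(I-M)Z=I-\Pi$ gives $\bar f_k+M_kg_k=\mu_k\bar f_k+g_k$. So $\mathbb E[W|\mathcal F_k]$ is within $2\tau_k\Delta_k$ of $\mu_k\bar f_k+g_k(X_k)$.

Using primes for index $k+1$, we have
$$\Pi'-\Pi=\Pi'(M'-M)Z,\qquad Z'-Z=Z'(M'-M)Z-(\Pi'-\Pi)Z .$$
Hence $\|Z'-Z\|\le2\tau_{k+1}^2\Delta_k$, and $|g_{k+1}-g_k|\le3\tau_{k+1}^2\Delta_k$. Adding the two errors gives (3). ∎

Let $\omega^i_t$ denote $\pi_t$ under the staggered rule and $x^{i+1}_t$ under the last-action rule.

**Lemma 2:** Under either rule and any gradual profile, the following $\ell^1$ distances tend to zero almost surely:

(a) the distance between $p_T$ and $T^{-1}\sum_{t\le T}\otimes x_t$;

(b) the distance between the empirical distribution of $(\psi^i_t,a^{-i}_t)_{t\le T}$ and $T^{-1}\sum_{t\le T}\omega^i_t\otimes\bigotimes_{j\ne i}x^j_t$.

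If $\gamma_t\le\gamma t^{-\beta}$ surely, each distance has expectation at most $B|A|^2(T^{n\alpha-1/2}+T^{2n\alpha-\beta})$, where $B$ depends only on $n,\delta,\gamma,\beta$.

*Proof of Lemma 2:* Under the staggered rule, let $X_k$ list the diagonals of round $k$, and let $\mathcal F_k$ be generated by $h_{nk}$. Let $M_k=L^{\otimes n}$, with $L$ formed from the tables at date $t=nk+1$. Then $\mu_k=\pi_t^{\otimes n}$. A round contains $n^2$ actions, and each table moves by at most $n\gamma_t$ during it, so we may take $\Delta_k=n^3\gamma_t$.

Under the last-action rule, let $X_k=a_k$ and $t=k+1$, and let $M_k(a,a')=\prod_iK^i_t(a'_i|a_{i+1})$. By (1), $\mu_k=\otimes x_t$. We may take $\Delta_k=n\gamma_t$.

In both cases the frozen chain consists of $n$ independent strands, which are diagonals or zigzags. By (i), each step of a strand contracts $\ell^1$ distances by a factor $1-\rho$, where $\rho=(\delta t^{-\alpha})^n$. Thus $\|M_k^l-\Pi_k\|\le2n(1-\rho)^l$, and we may take $\tau_k=2n/\rho=O(t^{n\alpha})$.

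The key observation is that *at any date, different players act on different strands, and each player's category lies on his own strand.* In the stationary frozen chain, the current actions are therefore independent with marginals $x^j_t$. Moreover, $\psi^i$ has law $\omega^i_t$ and is independent of $a^{-i}$.

Fix a value of $a$, or of $(\psi^i,a^{-i})$. Let $f$ be the fraction of the periods in one step at which that value occurs. By the observation just made, $\mu_k\bar f_k$ is the product probability in the statement.

Sum (3) over $k<N$ and divide by $N$. The $g$ terms telescope to $O(N^{n\alpha-1})$, and the remainders contribute $O(N^{2n\alpha-\beta})$. The martingale term has $L^2$ norm $O(N^{n\alpha-1/2})$, and it tends to zero almost surely because $\sum_{k\ge1}\tau_k^2/k^2<\infty$. An unfinished round contributes $O(1/T)$. Finally, there are at most $|A|^2$ values to consider. ∎

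**Lemma 3:** Under either rule, conditional logit play is gradual and $(\log|A|)/\kappa$-consistent, and conditional exponential weights is gradual and $0$-consistent. For the latter, with payoffs in $[0,1]$, we may take $\delta=1$ and $\gamma_t=5t^{-\beta}$, and $\mathbb E\,C^i_T/T\le B_n|A|^2T^{-\alpha}$.

*Proof of Lemma 3:* Logit probabilities are bounded below, so (i) holds with $\alpha=0$. For the same reason, every category almost surely has positive lower frequency. An observation changes a row by at most a constant divided by that row's sample size, and sample sizes never fall. This gives (ii) and (iii), with $\gamma_t=O(1/t)$.

Consistency follows from FL's calculation. Let $V(p)=\kappa^{-1}\log\sum_a\exp(\kappa u_i(a,p))$, and consider a category with sample size $N$. By Taylor's theorem, an observation raises $NV(\hat p)$ by the payoff of the current mixed action, plus its entropy divided by $\kappa$, plus $O(1/N)$. Since $V\ge\max_au_i(a,\cdot)$, summing bounds $C^i_T$ by $T(\log|A_i|)/\kappa+O(\log T)$ plus a martingale with bounded increments.

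For exponential weights take payoffs in $[0,1]$; other ranges change only the constants. Each exponent moves by at most $2t^{-\beta}$ per period, which gives the stated $\gamma_t$. The potential
$$\eta^{-1}\log\Big(|A_i|^{-1}\sum_a\exp\big(\eta\,U^i_t(\psi,a)\big)\Big)$$
is nondecreasing in $\eta$. At $\eta=t^{-\beta}$, Hoeffding's lemma shows that an observation raises it by at most $\eta/8$ plus the payoff of the exponentially weighted action. Hence $C^i_T$ is at most
$$|A|\,T^\beta\log|A_i|+\sum_{t\le T}\big(t^{-\beta}/8+t^{-\alpha}\big)$$
plus a mean-zero martingale with bounded increments. Since $\beta=1-\alpha$, the claims follow. ∎

*Remark:* These cost bounds hold whatever the opponents do. Both procedures are therefore universally conditionally consistent in FL's sense, with the stated $\varepsilon$.

*Proof of Proposition 1:* The quantity $C^i_T/T$ is a maximum of linear functions of the two empirical distributions in Lemma 2. Replacing them by their approximations turns it into $G_i(\nu_T)$, and turns $p_T$ into $p(\nu_T)$. The space of measures $\nu$ is compact, and $p$ and $G_i$ are continuous. This proves (a).

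For (c), note that $\alpha=1/(2n+2)$ gives $n\alpha-1/2=2n\alpha-\beta=-\alpha$, and combine Lemmas 2 and 3.

For (b), we first show that any $\pi$ is a limit of invariant distributions of positive tables. We may suppose $\pi$ has full support. Set
$$K^i(\cdot|c)=(1-s)\,\mathbf 1_{c_i}+s\,\pi(\cdot|c_{-i}).$$
Then $L=I+sQ+O(s^2)$, where $Q$ is the generator of the Gibbs sampler for $\pi$. It is irreducible and $\pi Q=0$. The invariant distribution $\pi_s$ of $L$ satisfies $\pi_sQ=O(s)$, so $\pi_s\to\pi$ as $s\to0$.

Now let $G_i(\nu)=0$ for all $i$. Only finitely many integrals of $\nu$ enter $p$ and the $G_i$, so by Carathéodory's theorem we may suppose $\nu$ has finite support. Divide time into blocks, with $\ell$ rounds in block $\ell$, and divide each late block into stretches in proportion to the weights of $\nu$. Assign each stretch tables whose invariant distribution approximates the corresponding $\pi$. Let the approximation error tend to zero so slowly that all entries are at least a constant times $1/\log\ell$. Move linearly from the old tables to the new ones during the first $\lceil\sqrt\ell\,\rceil$ rounds of each stretch.

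Since $t$ is of order $\ell^2$, this profile is gradual with $\beta=1/4$ and $\alpha=1/(16n)$. Moreover $\nu_T\to\nu$. By (a), $p_T\to p(\nu)$ and $C^i_T/T\to0$ almost surely. ∎

*Proof of Proposition 2:* The first claim is Lemma 2(a). Under the last-action rule, $\Phi$ is a randomization over maps from categories to actions. Under the staggered rule the same is true if $\Phi$ is applied to coordinate $i+1$ of the category. By Lemma 2, the average in (2) is therefore at most $C^i_T/T+o(1)$. ∎

*Proof of Proposition 5:* Let $H$ be the payoff matrix and $o=(\frac13,\frac13,\frac13)$. On the plane of vectors with zero sum, $H$ is normal, with eigenvalues $\theta-\frac12\pm\frac{\sqrt3}{2}\mathrm i$.

Let $q^i_t$ be the empirical distribution of the pairs $(a^i_{s-1},a^i_s)$ for $s\le t$. Let $q_t=(q^1_t,q^2_t)$, and let $q^*$ be the uniform value. A positive $q$ determines beliefs by conditioning, hence logit tables, hence a solution $x(q)$ of (1). Put
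$$h(q)=\big(x^i(q)\otimes x^i(q)\big)_{i=1,2}-q .$$

*Step 1: a recursion.* Apply Lemma 1 coordinatewise, taking $f$ to be the vector of indicators of the current pairs, minus $q^*$. Set $\tilde q_t=q_t+g_t(X_t)/t$. Here $\tau_t$ is constant, and both $\Delta_t$ and the effect of the priors are $O(1/t)$. So (3) gives
$$\tilde q_{t+1}=\tilde q_t+\frac{h(\tilde q_t)+D_{t+1}}{t+1}+O(t^{-2}),\tag{4}$$
with $D_{t+1}$ bounded. The implied constant is nonrandom while $q_t$ lies in a fixed compact set of positive $q$.

*Step 2: the derivative near $q^*$.* In this step and the next, constants depend only on $\theta$. Let $R=\{q:\kappa|q-q^*|\le\rho\}$, with $\rho$ small. Let $z(q)=x(q)-x^*$, and let $m$ be the linear map that takes the second marginal of each $q^i$. Define $J(\xi,\eta)=(H\eta,H\xi)/3$. We claim that on $R$
$$Dz(q)=\kappa\,\big(Jm+O(\rho)\big).\tag{5}$$

Indeed $z=F(\kappa\,b(q))$, where $b$ lists the deviations of the beliefs from $o$, and both $F$ and $b$ are smooth and independent of $\kappa$. Thus $Dz/\kappa=DF(0)Db(q^*)+O(\rho)$. At $q^*$ all rows of the tables equal $o$. So by (1), the first-order change in $x^i$ is the average change in the rows of $K^i$. This is $\kappa H/3$ times the average change in player $i$'s beliefs, which is the change in the second marginal of $q^{i+1}$. This proves (5).

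The matrix $\kappa J-I$ is normal. Its eigenvalues have real parts $-1\pm\kappa|\theta-\frac12|/3$. Both signs occur, and the absolute values are at least $\kappa|\theta-\frac12|/6$.

*Step 3: nearly uniform tables force $q_t\to q^*$.* Consider a solution of $\dot q=h(q)$ that stays in $R$ for all positive and negative times. Put $v=m(q-q^*)$ and write
$$q^i-q^{*i}=v^i\otimes o+o\otimes v^i+S^i .$$
Then $\dot v=z-v$ and $\dot S^i=z^i\otimes z^i-S^i$. Let $\bar z=\sup|z|$ along the solution. Since $S$ is bounded, $|S|\le\bar z^2$ and $|\dot S|\le2\bar z^2$.

Integrating (5) along the segment from $q^*$ estimates $z$, and applying (5) to $\dot q$ estimates $\dot z$. It follows that both $w=v$ and $w=\dot v$ satisfy
$$\dot w=(\kappa J-I)w+\kappa\,O(\rho)\,\big(|w|+\bar z^2\big).$$
Both are bounded. Solve the stable components forward from $-\infty$ and the unstable components backward from $+\infty$. This gives $\sup|w|\le O(\rho)(\sup|w|+\bar z^2)$.

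For small $\rho$ we conclude that $\bar z\le\sup|v|+\sup|\dot v|\le O(\rho)\bar z^2$. Since $\bar z\le2$, a sufficiently small $\rho$ forces $\bar z=0$. Then $v=0$ and $S=0$, so the solution is constant at $q^*$.

Now suppose that from some date on all table entries are within $\delta_\theta$ of $1/3$. Inverting the logit formula puts all beliefs within $O(\delta_\theta/\kappa)$ of $o$. Up to vanishing terms, the second marginal of $q^i_t$ is an average of these beliefs, and the first marginal equals the second. For small $\delta_\theta$, then, $\tilde q_t$ eventually lies in $R$. The limit set of a bounded recursion of the form (4) is almost surely invariant under $\dot q=h(q)$ (Benaïm [1999], section 4 and Theorem 5.7). Hence $q_t\to q^*$ almost surely on this event.

*Step 4: $q_t\to q^*$ has probability zero.* We have $m\,Dh(q^*)=(\kappa J-I)m$, and $Dh(q^*)=-I$ on $\ker m$. So $q^*$ is a hyperbolic saddle, and the spectral projection $P$ onto its unstable space factors through $m$.

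By the stable manifold theorem, there is a smooth map $Y$ from a neighborhood of $q^*$ to the unstable space that vanishes exactly on the local stable manifold and has $DY(q^*)=P$. Invariance of that manifold gives $DY(q)h(q)=\Lambda(q)Y(q)$, where $\Lambda$ is continuous and $\Lambda(q^*)$ is the unstable part of $Dh(q^*)$. Choose an inner product in which $\langle y,\Lambda(q)y\rangle\ge0$ for $q$ near $q^*$.

Let $Y_t=Y(\tilde q_t)$, and let $e_t$ be the unit vector in its direction, or any fixed unit vector if $Y_t=0$. Near $q^*$, (4) gives
$$|Y_{t+1}|\ge|Y_t|+\frac{\zeta_{t+1}}{t+1}-\frac B{t^2},\qquad\zeta_{t+1}=\langle e_t,DY(\tilde q_t)D_{t+1}\rangle .\tag{6}$$

At uniform tables $m\bar f_t=0$, so $mg_t=0$. Then $mD_{t+1}$ is the pair of centered indicators of two independent uniform actions, and has nondegenerate covariance. Since $P$ factors through $m$, continuity bounds the conditional variance of $\zeta_{t+1}$ below when $t$ is large and $q_t$ is near $q^*$. At all other dates, define $\zeta_{t+1}$ to be the centered indicator of $a^1_{t+1}=0$, whose conditional variance is also bounded below.

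Let $\Sigma_N=\sum_{t\ge N}\zeta_{t+1}/(t+1)$. Given $\mathcal F_N$, it has mean zero, variance of exact order $1/N$, and fourth moment $O(N^{-2})$. Hölder's inequality shows that its positive part has conditional mean of order $N^{-1/2}$. The Paley–Zygmund inequality then gives a constant $c>0$ such that
$$\Pr\big(\Sigma_N\ge c/\sqrt N\,\big|\,\mathcal F_N\big)\ge c .$$

If $q_t\to q^*$, summing (6) gives $\Sigma_N\le2B/N$ for all large $N$. Let $\Omega_k$ be the event that this holds for all $N\ge k$. For large $N$ we have $\Pr(\Omega_k|\mathcal F_N)\le1-c$, so Lévy's zero-one law gives $\Pr(\Omega_k)=0$. Together with Step 3, this proves the proposition. ∎

## 7. Conclusion

Conditioning out of step gives each player an independent sample of the others' current behavior. With the last-action rule this forces approximately Nash frequencies in the classical cycling games, although in FL's example the reactions that produce those frequencies never settle at the equilibrium. With the staggered rule, the possible limits of gradual, conditionally consistent play in any finite game are exactly the exchangeable equilibria of its symmetrization.

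We have not shown that conditional logit play itself can reach the non-Nash points of $E(0)$, since the strategies in Proposition 1(b) are built for that purpose. We also do not know whether the exponent in Proposition 1(c) can be made independent of the number of players.
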